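\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Maximum Likelihood in Beta Regression for $[0,1]$ Outcome Data: From a Single Mean to Arbitrary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The endpoint heterogeneous model of Hahn (2023) extends beta regression to outcomes that may equal zero or one. Its likelihood can be unbounded. The available existence theorem concerns a single mean and places restrictions on the shape of the data. We characterize boundedness of the likelihood, and compactness of its upper level sets, for any link and with predictors in both the mean and the precision. Under the logit link the answer depends on two numbers, one of which comes from a linear program and accounts for all of the endpoints. For almost every design with continuous predictors, the resulting condition is necessary and sufficient for the MLE to exist. Under a mild sample size condition there is almost surely at most one MLE. For a single mean we remove the shape restrictions, settle the borderline case, and show that the earlier theorem needs correction there. Worked examples illustrate the role of slopes and of the link.
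\end{abstract}

\section{Introduction}
Proportions such as employment rates and health scores often include values of exactly zero or one, which the beta regression model of \citet{ferrari04} cannot accommodate. \citet{hahn23} proposed the endpoint heterogeneous model, his Model 3, which keeps a single regression equation for all of $y\in[0,1]$. In this model an endpoint observation can contribute an arbitrarily large amount to the likelihood, so an analyst needs to know whether a maximum exists. Hahn gave a sufficient condition when the mean is a scalar, and left a check for slope parameters as an open problem.

In this paper we supply that check. Our main result, Theorem \ref{thm:logit}, covers the logit model with predictors in the mean and in the precision. Corollary \ref{cor:iff} and Theorem \ref{thm:critical} show that its condition cannot be weakened. We then treat other links (Theorem \ref{thm:links}) and uniqueness (Theorem \ref{thm:unique}), and give a complete account of existence for a single mean (Theorem \ref{thm:scalar}).

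\section{Literature Review}
The beta density with mean $\mu\in(0,1)$ and precision $\phi>0$ is
\begin{equation}\label{eq:beta}
f(y|\mu,\phi)=\frac{\Gamma(\phi)}{\Gamma(\alpha)\Gamma(\beta)}\,y^{\alpha-1}(1-y)^{\beta-1},
\qquad \alpha=\mu\phi,\quad \beta=(1-\mu)\phi .
\end{equation}
Classic beta regression \citep{paolino01,ferrari04,smithson06} specifies
\begin{equation}\label{eq:reg}
g(\mu_i)=x_i^\top b,\qquad \log\phi_i=w_i^\top d,\qquad b\in\R^p,\ d\in\R^q .
\end{equation}
Endpoints have been handled by moving them inward \citep{smithson06}, by adding point masses \citep{ospina10}, by ordered cutpoints \citep{kubinec23}, and by censoring a beta variable with enlarged support \citep{kosmidis25}. Model 3 of \citet{hahn23} instead changes the precision at an endpoint so that one shape parameter equals one. An observation $y_i=1$ then contributes $\mu_i/(1-\mu_i)$ to the likelihood, and $y_i=0$ contributes $(1-\mu_i)/\mu_i$.

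Suppose the $N$ observations consist of $n_0$ zeros, $n_1$ ones, and a vector $y_\beta$ of $n$ values in $(0,1)$. Hahn calls the data $J$-consistent if the more frequent endpoint lies on the same side of $1/2$ as the beta mean for $y_\beta$. His Theorems 2 and 3 concern scalar $\mu$ and $\phi$. They assert that a global maximum exists if the data are $J$-consistent, the precision for $y_\beta$ is large or exceeds one, and $n\ge N/2$. The proof relaxes the last condition to $n\ge|n_1-n_0|$, and it rests on a truncated expansion of the digamma function $\psi$. We know of no later existence result for this model.

Much more is known for categorical outcomes. \citet{silvapulle81} and \citet{albert84} tied nonexistence of the MLE to data separation. \citet{sablica26a} give a linear programming criterion for a broad class of such models, and \citet{sablica26b} show how existence can depend on the tails of the odds function of the link. We follow these authors in studying the directions along which the parameter can escape. Their results do not apply here, because their likelihood factors are probabilities and ours are unbounded. For normal outcomes it is well known that an exact fit combined with a vanishing variance can make a likelihood unbounded; see \citet{demidenko99} and the correction by \citet{grzadziel14}. The same mechanism lies behind our condition on the precision. Finally, we take from \citet{cox20} the idea of proving almost sure uniqueness by differentiating with respect to the data.

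\section{The Endpoint Heterogeneous Likelihood}
Order the data so that $y_\beta=(y_1,\dots,y_n)$, and put $\sigma_j=2y_j-1\in\{-1,1\}$ for $j>n$. Let $X$ and $W$ have rows $x_i^\top$ and $w_i^\top$ for $i\le n$. We assume throughout that both have full column rank, which is the identifiability condition for classic beta regression on $y_\beta$. The link $g$ is a continuous increasing bijection from $(0,1)$ to $\R$. Whatever the link, write $\lambda_i=\logit\mu_i$. Up to a term free of parameters, the log-likelihood of Model 3 is
\begin{equation}\label{eq:L}
L(b,d)=\sum_{j>n}\sigma_j\lambda_j+\sum_{i\le n}\log\bigl\{y_i(1-y_i)f(y_i|\mu_i,\phi_i)\bigr\}.
\end{equation}
Classic beta regression is the case $N=n$. An MLE is a global maximizer of $L$. We call a function \emph{coercive} if it tends to $-\infty$ as the norm of its argument grows. Since $L$ is continuous, it is coercive exactly when its upper level sets are compact, and an MLE then exists.

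The function $L$ need not be concave. We work instead with an approximation whose error is bounded over the whole parameter space. Let $t^+=\max(t,0)$ and
\[
h(t)=\min(t,t/2)=t-t^+/2,\qquad
D(\mu,y)=\mu\log\frac{\mu}{y}+(1-\mu)\log\frac{1-\mu}{1-y}.
\]
For fixed $y\in(0,1)$ the divergence $D$ is bounded in $\mu$, and $D\ge2(\mu-y)^2$ by Pinsker's inequality.

\begin{lemma}\label{lem:approx}
There is an absolute constant $C_0$ such that, for all $y,\mu\in(0,1)$ and $\phi>0$,
\[
\Bigl|\log\{y(1-y)f(y|\mu,\phi)\}-h\bigl(\log\phi-|\logit\mu|\bigr)+\phi D(\mu,y)\Bigr|\le C_0 .
\]
\end{lemma}
\begin{proof}
Put $R(t)=t\log t-t-\log\Gamma(t)$. Substitution in \eqref{eq:beta} gives
\[
\log\{y(1-y)f\}=R(\alpha)+R(\beta)-R(\phi)-\phi D(\mu,y).
\]
The continuous function $R(t)-h(\log t)$ tends to $0$ as $t\to0$ and, by Stirling's formula, to $-\frac12\log(2\pi)$ as $t\to\infty$. It is therefore bounded. The larger of $\log\alpha$ and $\log\beta$ is within $\log2$ of $\log\phi$, and the smaller is within $\log 2$ of $\log\phi-|\logit\mu|$. Since $h$ is Lipschitz, the claim follows.
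\end{proof}

\subsection{Existence with Predictors}

\subsubsection{A general link}
By Lemma \ref{lem:approx}, a very large precision is profitable only where the mean is very close to the observation. This motivates the following definition.

\begin{definition}\label{def:tau}
A set $S\subseteq\{1,\dots,n\}$ is \emph{interpolable} if some $b$ satisfies $x_i^\top b=g(y_i)$ for all $i\in S$. We call $y_\beta$ interpolable if $\{1,\dots,n\}$ is. A unit vector $v$ is an \emph{edge} of $W$ if the rows of $W$ orthogonal to $v$ span a space of dimension $q-1$. An edge is \emph{admissible} if $\{i\le n:w_i^\top v>0\}$ is interpolable. Set
\[
H(v)=\sum_{i\le n}h(w_i^\top v),\qquad \tau=\max\{H(v):v\text{ is an admissible edge}\},
\]
with $\tau=-\infty$ if no edge is admissible.
\end{definition}

There are at most $2\binom{n}{q-1}$ edges, and admissibility is decided by solving a linear system. With constant precision ($q=1$, $w_i=1$) the edges are $\pm1$. In that case $\tau=n/2$ if $y_\beta$ is interpolable and $\tau=-n$ otherwise.

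We will use one standard fact. Prescribing a weak sign for each $w_i^\top v$ defines a polyhedral cone, and these cones cover $\R^q$. As $W$ has full rank, each cone is pointed and is generated by the edges it contains. Edges of $X$ are defined in the same way and have the same property.

The first theorem separates the mean from the precision. Define
\begin{equation}\label{eq:M}
M(b)=\sum_{j>n}\sigma_j\lambda_j-\sum_{i\le n}|\lambda_i|,
\end{equation}
which involves neither $d$ nor the values in $y_\beta$.

\begin{theorem}\label{thm:general}
For any link, $L$ is bounded above if and only if $M$ is bounded above and $\tau\le0$. Likewise $L$ is coercive if and only if $M$ is coercive and $\tau<0$.
\end{theorem}
\begin{proof}
Write $\zeta_i=w_i^\top d$ and $D_i=D(\mu_i,y_i)$. By Lemma \ref{lem:approx}, uniformly in $(b,d)$,
\begin{equation}\label{eq:approx}
L(b,d)=\sum_{j>n}\sigma_j\lambda_j+\sum_{i\le n}\bigl\{h(\zeta_i-|\lambda_i|)-e^{\zeta_i}D_i\bigr\}+O(1).
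\end{equation}
In particular $L(b,0)=M(b)+O(1)$. Next let $v$ be an admissible edge, and fix a $b$ that interpolates $\{i:w_i^\top v>0\}$. Along $d=tv$ with $t\ge0$, each $i\le n$ has $D_i=0$ or $e^{\zeta_i}\le1$. Hence $L(b,tv)=tH(v)+O(1)$. These two identities prove necessity in both statements.

For sufficiency suppose $\tau\le0$. If $S$ is not interpolable, the vector $(g(y_i))_{i\in S}$ is at positive distance from the subspace $\{(x_i^\top b)_{i\in S}:b\in\R^p\}$. There are finitely many sets $S$, so for some $\delta>0$ the set
\[
S(b)=\{i\le n:|x_i^\top b-g(y_i)|\le\delta\}
\]
is interpolable for every $b$. There are also constants $C,c>0$, independent of $b$, such that $|\lambda_i|\le C$ for $i\in S(b)$ and $D_i\ge c$ for $i\notin S(b)$.

For $i\in S(b)$, the term in braces in \eqref{eq:approx} is at most $h(\zeta_i)\le h(\zeta_i)-|\lambda_i|+C$. For $i\notin S(b)$ and any $K>0$, it is at most
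\[
\zeta_i-|\lambda_i|-ce^{\zeta_i}\le h(\zeta_i)-|\lambda_i|-K\zeta_i^++C_K,
\]
where $C_K=\sup_t\{(K+\frac12)t^+-ce^t\}<\infty$. Summing gives
\[
L(b,d)\le M(b)+H_{S(b)}(d)+O(1),\qquad
H_S(v)=H(v)-K\sum_{i\le n,\ i\notin S}(w_i^\top v)^+ .
\]
Let $S$ be interpolable and let $v$ be an edge. If $w_i^\top v\le0$ for all $i\notin S$, then $v$ is admissible and $H_S(v)=H(v)\le\tau$. Otherwise $H_S(v)\le-1$ once $K$ is large, and one $K$ serves for the finitely many pairs $(S,v)$. Thus $H_S(v)\le-\theta$ for every edge, where $\theta=\min(1,-\tau)\ge0$.

Any $d$ can be written as $\sum_k a_kv_k$ with $a_k\ge0$ and with edges $v_k$ from a single cone. On that cone $H_S$ is linear, so $H_S(d)\le-\theta\sum_k a_k\le-\theta\|d\|$. We conclude that
\[
L(b,d)\le M(b)-\theta\|d\|+O(1),
\]
which proves sufficiency in both statements.
\end{proof}

\subsubsection{The logit link}
Under the logit link the endpoints enter $L$ only through the vector
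\[
s=\sum_{j:\,y_j=1}x_j-\sum_{j:\,y_j=0}x_j .
\]
\begin{definition}
The \emph{endpoint load} of the data is
\begin{equation}\label{eq:rho}
\rho=\max_{u\ne0}\frac{s^\top u}{\|Xu\|_1}
=\min\Bigl\{\max_{i\le n}|c_i|:\ \sum_{i\le n}c_ix_i=s\Bigr\}.
\end{equation}
\end{definition}
The two expressions agree by linear programming duality. Thus $\rho<1$ means that the endpoints can be balanced by the other observations, using weights smaller than one in absolute value. We can now state the main result.

\begin{theorem}\label{thm:logit}
Let $g$ be the logit link.
\begin{enumerate}
\item[(a)] If $\rho<1$ and $\tau<0$, then $L$ is coercive and an MLE exists.
\item[(b)] If $\rho>1$ or $\tau>0$, then $L$ is unbounded above and no MLE exists.
\item[(c)] In the remaining cases $L$ is bounded above but not coercive.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $M(b)=s^\top b-\|Xb\|_1\le(\rho-1)\|Xb\|_1$, with equality along a ray. So $M$ is bounded above exactly when $\rho\le1$, and coercive exactly when $\rho<1$. Apply Theorem \ref{thm:general}.
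\end{proof}

\begin{remark}[Quick checks]
With a separate mean for each of several groups, $\rho$ is the largest value of $|n_1-n_0|/n$ over the groups. For any design, the choice $c=X(X^\top X)^{-1}s$ in \eqref{eq:rho} gives $\rho\le\max_{i\le n}|x_i^\top(X^\top X)^{-1}s|$.
\end{remark}

When the predictors are continuous, case (c) has probability zero.

\begin{corollary}\label{cor:iff}
Let $g$ be the logit link, $x_i=(1,\tilde x_i)$ with $p\ge2$, and $w_i=(1,\tilde w_i)$. Suppose the array $(\tilde x_i)_{i\le N}$ has a density, as does $(\tilde w_i)_{i\le N}$ if $q\ge2$. The two arrays may share columns. Then with probability one, for every $y\in[0,1]^N$ with $n\ge\max(p,q)$, an MLE exists if and only if $\rho<1$ and $\tau<0$.
\end{corollary}
\begin{proof}
There are finitely many ways to label the observations as zeros, ones and interior values, so fix one. The rank conditions hold almost surely. It suffices to show that almost surely $\rho\ne1$ and $H(v)\ne0$ for every edge $v$ of $W$.

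If $N=n$ then $\rho=0$. If $N>n$ and $\rho=1$, the nonpositive function $M$ vanishes at a nonzero point. It is linear on each sign cone of $X$, so it vanishes at an edge $u$ of $X$. Given $X$ there are finitely many edges. Each is orthogonal to some row, and so is not a multiple of $(1,0,\dots,0)$. Given the other predictors, the equation $s^\top u=\|Xu\|_1$ therefore confines $\tilde x_N$ to a hyperplane, which is a null event.

If $q=1$ then $H(\pm1)\neq0$. If $q\ge2$, an edge $v$ is determined up to sign by $q-1$ rows of $W$, and again is not a multiple of $(1,0,\dots,0)$. Take a further row $w_k$. Since $h$ is injective, $H(v)=0$ confines $\tilde w_k$ to a hyperplane given the other rows. This is also a null event.
\end{proof}

With discrete predictors $\rho=1$ can occur. The next theorem shows that, on every such design, existence depends on the values in $y_\beta$. Recall from Theorem \ref{thm:logit} that classic beta regression with constant precision has an MLE exactly when $y_\beta$ is not interpolable.

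\begin{theorem}\label{thm:critical}
Take the logit link, constant precision and $n>p$, and fix the predictors and the endpoint observations. If $\rho=1$, there is a nonempty open set of non-interpolable $y_\beta$ for which an MLE exists, and another for which it does not. Consequently, Model 3 has an MLE for every $y_\beta$ that has a classic MLE if and only if $\rho<1$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsubsection{Other links}
Write $[t]_\kappa=\sgn(t)|t|^\kappa$, with $[0]_\kappa=0$, and define
\[
\rho_\kappa=\max_{u\ne0}\ \frac{\sum_{j>n}\sigma_j[x_j^\top u]_\kappa}{\sum_{i\le n}\bigl|[x_i^\top u]_\kappa\bigr|}.
\]
Then $\rho_1=\rho$, while $\rho_0$ is a ratio of counts. By Theorem \ref{thm:general}, the condition on $\tau$ has the same form for all links.

\begin{theorem}\label{thm:links}
Suppose $\tau<0$.
\begin{enumerate}
\item[(a)] Under the probit link, $L$ is coercive if $\rho_2<1$ and unbounded above if $\rho_2>1$.
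\item[(b)] Under the cauchit link, $L$ is coercive if and only if $\rho_0<1$, and bounded above if and only if $\rho_0\le1$.
\item[(c)] Under the complementary log-log link with an intercept, $L$ is unbounded above if some observation with $y_j=1$ has $x_j$ outside the convex hull of the other $N-1$ predictor vectors.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Uniqueness}
Theorem \ref{thm:scalar} below shows that two global maxima can occur even without predictors. Such data sets are exceptional.

\begin{theorem}\label{thm:unique}
Let $g^{-1}$ be continuously differentiable, and fix the predictors and the endpoint observations. Suppose $Wv$ has more than $2(p+q)$ nonzero entries for every $v\ne0$. Then for Lebesgue almost every $y_\beta\in(0,1)^n$ there is at most one MLE.
\end{theorem}
\begin{proof}
For each positive integer $m$, let $V_m(y_\beta)$ be the maximum of $L$ over $\|(b,d)\|\le m$. We have
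\[
\frac{\partial L}{\partial y_i}=\frac{\phi_i(\mu_i-y_i)}{y_i(1-y_i)},
\]
so $V_m$ is locally Lipschitz. By Rademacher's theorem, all the $V_m$ are differentiable outside one null set. Take $y_\beta$ outside this set, and let $(b,d)\ne(b',d')$ be two MLEs, both of norm at most $m$. At either parameter value, $V_m-L$ is a nonnegative function of the data that vanishes at $y_\beta$. Its gradient there is zero, and hence
\begin{equation}\label{eq:tie}
\phi_i(\mu_i-y_i)=\phi_i'(\mu_i'-y_i),\qquad i\le n .
\end{equation}
If $d=d'$, this gives $Xb=Xb'$ and so $b=b'$. Therefore $d\ne d'$, and $I=\{i\le n:\phi_i\ne\phi_i'\}$ has more than $2(p+q)$ elements. By \eqref{eq:tie},
\[
y_i=\frac{\phi_i\mu_i-\phi_i'\mu_i'}{\phi_i-\phi_i'},\qquad i\in I.
\]
So $(y_i)_{i\in I}$ lies in the image of a continuously differentiable map from an open subset of $\R^{2(p+q)}$ into a space of higher dimension. Such an image is null. Fubini's theorem and a union over the finitely many sets $I$ complete the proof.
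\end{proof}

With constant precision, or almost surely with the predictors of Corollary \ref{cor:iff}, the hypothesis on $W$ holds once $n\ge2p+3q$. The theorem applies whenever $y_\beta$ has a density, whether or not the model is correct.

\subsection{A Single Mean}
We now return to the setting of Hahn's theorems, $x_i=w_i=1$, where the link is immaterial. Replacing $y$ by $1-y$ if necessary, assume $n_1\ge n_0$. Put
\[
r=\frac{n_1-n_0}{n},\qquad A=-\frac1n\sum_{i\le n}\log y_i,\qquad B=-\frac1n\sum_{i\le n}\log(1-y_i).
\]
Then $\rho=r$, and $L/n$ equals
\begin{equation}\label{eq:ell}
\ell(\alpha,\beta)=r\log\frac\alpha\beta+\log\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}-A\alpha-B\beta .
\end{equation}
The likelihood equations are
\begin{equation}\label{eq:score}
A=\psi(\phi)-\psi(\alpha)+r/\alpha,\qquad B=\psi(\phi)-\psi(\beta)-r/\beta .
\end{equation}
The classic fit $(\hat\mu_\beta,\hat\phi_\beta)$ to $y_\beta$ solves \eqref{eq:score} with $r=0$. Hence $\hat\mu_\beta>1/2$ exactly when $B>A$, and for $r>0$ this is $J$-consistency. Since $\psi(t)+1/t=\psi(1+t)$ is increasing, the classic fit also satisfies $A>\beta/(\alpha\phi)$ and $B>\alpha/(\beta\phi)$. Multiplying gives
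\begin{equation}\label{eq:classic}
\hat\phi_\beta>(AB)^{-1/2}.
\end{equation}
For $0<r\le1$ let $P_r(\beta)=\max_\alpha\ell(\alpha,\beta)+B\beta$, which depends on the data only through $r$ and $A$. The function $P_1$ extends smoothly to $\beta=0$, as shown in the Appendix, and we set
\begin{equation}\label{eq:Bstar}
B^*(A)=\sup_{\beta>0}\frac{P_1(\beta)-P_1(0)}{\beta}.
\end{equation}

\begin{theorem}\label{thm:scalar}
If the entries of $y_\beta$ are all equal, $L$ is unbounded above. Otherwise the following hold.
\begin{enumerate}
\item[(a)] If $r<1$ an MLE exists. If $r>1$ then $L$ is unbounded above.
\item[(b)] If $r=1$, an MLE exists if and only if either $B<B^*(A)$, or $B=B^*(A)$ and the supremum in \eqref{eq:Bstar} is attained. Moreover
\[
\psi(1/A)-\psi(1)\le B^*(A)\le\log(1+2/A).
\]
When $A\le1/5$, an MLE exists if and only if $B<\psi(1/A)-\psi(1)$.
\item[(c)] The likelihood equations have at most one solution if $r\le1/2$ and $B\ge A$, and also if $5A\le r\le1$.
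\item[(d)] There are $J$-consistent data with $n>N/2$ and $\hat\phi_\beta>1$ that have at least two MLEs.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}[The role of $J$-consistency]
When $n>|n_1-n_0|$, existence needs neither $J$-consistency nor a condition on the precision. By (c), $J$-consistency does ensure uniqueness if $n\ge2|n_1-n_0|$. Hahn reports numerical evidence that $|n_1-n_0|$ may slightly exceed $n$. By (a), any maximum found in that range is only local.
\end{remark}

\section{Applications}

\subsection{A Slope in the Mean}
Take an intercept, one predictor and constant precision. Let half of the interior observations have predictor value $-1$ and half have $+1$, with $y_\beta$ not interpolable. Add $n_1$ ones at the value $\xi\ne0$. A linear predictor with values $a$ at $+1$ and $c$ at $-1$ has value $\{a(1+\xi)+c(1-\xi)\}/2$ at $\xi$. Maximizing over $(a,c)$ gives
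\[
\rho_\kappa=\frac{n_1}{n}\bigl(1+|\xi|^\kappa\bigr),\qquad \kappa=0,1,2.
\]
Table \ref{tbl:links} shows two cases. In the first, the ratio in \eqref{eq:rho} is $0.60$ if only the intercept moves and $0.45$ if only the slope moves. The logit likelihood is nevertheless unbounded, so the coefficients cannot be checked one at a time. In the second case a single endpoint makes the probit likelihood unbounded.

\begin{table}[ht]
\centering
\caption{Endpoint loads for $n=100$. An MLE exists for the entries below one and does not exist for the others.}
\label{tbl:links}
\begin{tabular}{lccc}
 & Cauchit ($\rho_0$) & Logit ($\rho_1$) & Probit ($\rho_2$)\\ \hline
$n_1=60,\ \xi=0.75$ & 1.20 & 1.05 & 0.94\\
$n_1=1,\ \xi=10$ & 0.02 & 0.11 & 1.01\\ \hline
\end{tabular}
\end{table}

\subsection{A Slope in the Precision}
Let $x_i=w_i=(1,t_i)$ with $t_1<\dots<t_n$ and $n\ge3$. Suppose no three of the points $(t_i,g(y_i))$ are collinear, so that the interpolable sets are those of size at most two. Up to scale, the edges give $w_i^\top v=\pm(t_i-t_k)$. Since $h$ is increasing, $\tau<0$ exactly when
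\[
(t_n-t_{n-2})+(t_{n-1}-t_{n-2})<2\sum_{i<n-2}(t_{n-2}-t_i)
\]
and the mirror image of this inequality holds at the lower end. One sufficiently remote predictor value therefore makes the likelihood unbounded, even when there are no endpoints.

\subsection{Half of the Data at an Endpoint}
Let $y=(1-25\varepsilon,\,1-\varepsilon,\,1,\,1)$ with $0<\varepsilon\le0.01$, and fit a single mean. These data are $J$-consistent and have $n=N/2$. We have $A\ge13\varepsilon$, and so
\[
e^B=\frac1{5\varepsilon}>1+\frac{2}{13\varepsilon}\ge1+\frac2A .
\]
By Theorem \ref{thm:scalar}(b) there is no MLE. For $y=(0.75,0.99,1,1)$, inequality \eqref{eq:classic} gives $\hat\phi_\beta>1.4$. It also shows that $\hat\phi_\beta\to\infty$ as $\varepsilon\to0$. Replicating the data changes none of this. These data and their reflections show that the case of equality must be removed from Theorems 2 and 3 of \citet{hahn23}.

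\section{Concluding Remarks}
Whether Model 3 can be fitted is largely decided before any optimization. Under the logit link the analyst computes the endpoint load by a linear program and checks finitely many directions for the precision. With constant precision the second step only asks whether $y_\beta$ can be fitted exactly. The same checks apply to the mean and precision coefficients of Hahn's Model 2, whose likelihood has one further factor in separate parameters.

Some borderline cases remain. We have not decided whether the supremum is attained when $\tau=0$, or when the probit or cauchit load equals one. When $\rho=1$, Theorem \ref{thm:critical} shows that the design alone cannot decide the matter, and we have a criterion in terms of $y_\beta$ only for a single mean. Finally, a unique global maximum does not exclude other local maxima, so several starting values are advisable outside the range of Theorem \ref{thm:scalar}(c).

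\appendix
\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:critical}}
The last assertion follows from the first and Theorem \ref{thm:logit}, so let $\rho=1$. Write $\eta_i=x_i^\top b$, $z_i=\logit y_i$ and $\Delta=\sum_{i\le n}D(\mu_i,y_i)$. The interpolable vectors $z$ form a proper subspace of $\R^n$. Deleting it from a nonempty open set leaves a nonempty open set.

Since $M\le0$ and $h(t)\le t$, Lemma \ref{lem:approx} gives
\begin{equation}\label{eq:upper}
L\le n\log\phi-\phi\Delta+nC_0 .
\end{equation}
There is an absolute constant $c_0>0$ such that $D(\mu_i,y_i)\ge c_0$ whenever $|z_i|\le1$ and $|\eta_i|\ge2$. The right side of \eqref{eq:upper} is bounded above on the set where $\phi\le1$ or $\Delta\ge c_0$. Hence there is a constant $C_1$, depending only on $n$, such that
\begin{equation}\label{eq:trap}
L>C_1\quad\Longrightarrow\quad \phi>1,\quad \Delta<c_0,\quad\text{and }|\eta_i|<2\text{ whenever }|z_i|\le1 .
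\end{equation}

\emph{Existence.} At $z=0$ and $b=0$, Lemma \ref{lem:approx} shows that $L\to\infty$ as $\phi\to\infty$. By continuity, $\sup L>C_1$ for all $z$ in a neighborhood of $0$ contained in $[-1,1]^n$. Take a non-interpolable $z$ in this neighborhood. On $\{L>C_1\}$, \eqref{eq:trap} gives $\phi>1$ and confines $b$ to a compact set. On that set $\Delta$ has a positive minimum, so \eqref{eq:upper} bounds $\phi$ above. The supremum is therefore attained.

\emph{Nonexistence.} As in the proof of Corollary \ref{cor:iff}, some edge $u$ of $X$ has $s^\top u=\|Xu\|_1$. Replacing an interior observation $(x_i,y_i)$ by $(-x_i,1-y_i)$ leaves $L$ unchanged. We may thus assume that $a_i=x_i^\top u\ge0$ for all $i\le n$, so that $s^\top u=\sum_{i\le n}a_i$. All indices below are at most $n$. Let $I=\{i:a_i=0\}$; the corresponding rows span $u^\perp$. Let $k$ maximize $a_i$, and let $E$ consist of the indices outside $I\cup\{k\}$.

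We need two further estimates. First put $b=tu$ in Lemma \ref{lem:approx} and let $t\to\infty$. For $i\notin I$ we have $D(\mu_i,y_i)\to-\log y_i\le e^{-z_i}$, and the terms linear in $t$ cancel. Hence for every $\phi\ge1$,
\begin{equation}\label{eq:lower}
\sup L\ge\frac n2\log\phi-\phi\Bigl\{\sum_{i\in I}D(\tfrac12,y_i)+\sum_{i\notin I}e^{-z_i}\Bigr\}-nC_0 .
\end{equation}
Second, using $\psi(t)=\psi(1+t)-1/t$, the derivative of $L$ with respect to $b$ in the direction $u$ is
\begin{align}
\partial_uL&=\sum_{i\notin I}a_i\Bigl\{2(1-\mu_i)+\phi\mu_i(1-\mu_i)\bigl(z_i-\psi(1+\alpha_i)+\psi(1+\beta_i)\bigr)\Bigr\}\notag\\
&>\phi\sum_{i\notin I}a_i\mu_i(1-\mu_i)\bigl\{z_i-\psi(1+\phi)+\psi(1)\bigr\}.\label{eq:deriv}
\end{align}
This derivative must vanish at an MLE.

Suppose first that $E$ is empty. Then $|I|=n-1>p-1$, so we can restrict $(z_i)_{i\in I}$ to a closed ball disjoint from $\{(x_i^\top b)_{i\in I}:b\in\R^p\}$. Uniformly over this ball and over $z_k\ge0$, $\Delta$ is bounded away from zero, and \eqref{eq:lower} with $\phi=1$ bounds $\sup L$ below. By \eqref{eq:upper}, any MLE then has $\phi\le\Phi$ for a fixed $\Phi$. If $z_k>\psi(1+\Phi)-\psi(1)$, then \eqref{eq:deriv} is positive at such a point, so no MLE exists.

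Now suppose that $E$ is not empty. Fixing a large $\phi$ in \eqref{eq:lower}, we find $\varepsilon\in(0,1)$ and $T>0$ such that $\sup L>C_1$ whenever $|z_i|<\varepsilon$ on $I$ and $z_i>T$ off $I$. For $m>T$ consider the open set
\[
O_m=\{z:\ |z_i|<\varepsilon\ (i\in I),\quad T<z_k<T+1,\quad z_j>m\ (j\in E)\}.
\]
We claim that for some $m$ no point of $O_m$ has an MLE. Otherwise choose a point of each $O_m$ and an MLE $(b,\phi)$ for it, and let $m\to\infty$. By \eqref{eq:trap}, $\Delta<c_0$, and $b=b'+tu$ with $b'\perp u$ bounded. For $j\in E$ we have
\[
c_0>D(\mu_j,y_j)\ge(1-\mu_j)z_j-\log2 .
\]
Thus $\mu_j\to1$, which forces $t\to\infty$ and hence $\mu_k\to1$. As $z_k$ is bounded, $D(\mu_k,y_k)$ is eventually bounded away from zero, and \eqref{eq:upper} shows that $\phi$ stays bounded. Finally $a_k\ge a_j$ gives
\[
\mu_k(1-\mu_k)=O\bigl(\mu_j(1-\mu_j)\bigr),\qquad j\in E .
\]
In the sum in \eqref{eq:deriv}, the factor in braces tends to infinity for $j\in E$ and stays bounded for $k$. So $\partial_uL>0$ for large $m$, a contradiction. \qed

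\subsection*{Proof of Theorem \ref{thm:links}}
By Theorem \ref{thm:general} it suffices to study $M$. Put $\lambda(t)=\logit g^{-1}(t)$ and
\[
F_\kappa(u)=\sum_{j>n}\sigma_j[x_j^\top u]_\kappa-\sum_{i\le n}\bigl|[x_i^\top u]_\kappa\bigr| .
\]

(a) Mills' ratio gives $\lambda(t)=[t]_2/2+O(\log(2+|t|))$. Hence $M(b)=F_2(b)/2+O(\log(2+\|b\|))$. Also $F_2(b)\le(\rho_2-1)\|Xb\|_2^2$, with equality along a ray. Both claims follow.

(b) Here $\lambda(t)=\sgn(t)\log\max(1,|t|)+O(1)$. Thus $M(tu)=F_0(u)\log t+O(1)$ as $t\to\infty$, which proves necessity in both claims. For sufficiency let $\chi_k(t)$ equal $\sgn(x_k^\top b)$ if $|x_k^\top b|>t$, and $0$ otherwise. With $T=\max(1,\max_{k\le N}|x_k^\top b|)$,
\begin{equation}\label{eq:layers}
M(b)=\int_1^T\Bigl\{\sum_{j>n}\sigma_j\chi_j(t)-\sum_{i\le n}|\chi_i(t)|\Bigr\}\frac{dt}{t}+O(1).
\end{equation}
For $S\subseteq\{1,\dots,N\}$ let $\Pi_S$ be the orthogonal projection onto the span of $\{x_i:i\in S\}$. By equivalence of norms on each span, there is a $K>1$ such that, for all $S$ and $b$,
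\[
\max_{k\le N}|x_k^\top\Pi_Sb|\le K\max_{i\in S}|x_i^\top b| ,
\]
where an empty maximum is zero. Call $t\in(1,T)$ regular if no $|x_k^\top b|$ lies in $(t,Kt]$. The other values of $t$ have measure at most $N\log K$ under $dt/t$, and the expression in braces in \eqref{eq:layers} never exceeds $N$.

For regular $t$, put $S=\{k:|x_k^\top b|\le t\}$ and $u=b-\Pi_Sb$. Then $\sgn(x_k^\top u)=\chi_k(t)$ for all $k$, and $u\ne0$ because $t<T$. The expression in braces therefore equals the integer $F_0(u)$. This is at most $0$ if $\rho_0\le1$, and at most $-1$ if $\rho_0<1$. In the first case $M\le O(1)$. In the second, $M\le-\log T+O(1)$, so $M$ is coercive.

(c) Here $\lambda(t)=\log(\exp(e^t)-1)=e^t+\min(t,0)+O(1)$. Strict separation and the intercept provide a $u$ with $x_j^\top u=1$ and $x_k^\top u<0$ for all $k\ne j$. Then $M(tu)\ge e^t-O(t)\to\infty$. \qed

\subsection*{Proof of Theorem \ref{thm:scalar}}
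We first identify two regions in which \eqref{eq:ell} is concave.

\begin{lemma}\label{lem:concave}
The Hessian of $\ell$ is negative definite (i) if $0\le r\le1/2$ and $\alpha\ge\beta>0$, and (ii) if $0\le r\le1$, $\alpha\ge5$ and $\beta>0$.
\end{lemma}
\begin{proof}
Let $G=1/\psi'$. We use the known inequality $\psi'\psi'''<2(\psi'')^2$ on $(0,\infty)$, which shows that $G$ is convex \citep{trimble89,alzer98}. We also use, for $t>0$,
\begin{equation}\label{eq:trigamma}
\psi'(t+\tfrac12)<\frac1t,\qquad \psi'(t)>\frac1t+\frac1{2t^2}+\frac1{2t^2(4t+1)} .
\end{equation}
The first bound follows by summing $(t+k+\frac12)^{-2}<(t+k)^{-1}-(t+k+1)^{-1}$ over $k\ge0$. For the second, the difference $Q(t)$ of the two sides tends to zero at infinity and satisfies
\[
Q(t)-Q(t+1)=\frac{2t+5}{t(t+1)^2(4t+1)(4t+5)}>0 .
\]

Put $U=\psi'(\alpha)+r/\alpha^2$ and $V=\psi'(\beta)-r/\beta^2$. Both are positive for $0\le r\le1$. The negative Hessian is $\operatorname{diag}(U,V)-\psi'(\phi)\mathbf 1\mathbf 1^\top$, which is positive definite exactly when
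\begin{equation}\label{eq:pd}
1/U+1/V<G(\phi).
\end{equation}

(i) We have $1/U\le G(\alpha)$, and convexity gives $G(\phi)-G(\alpha)\ge G(2\beta)-G(\beta)$. It is thus enough to show that $G(2\beta)-G(\beta)>1/V$. Put $\omega=1/(2\beta)$, $t=\beta\psi'(\beta)-1$ and $\delta=t-\omega$. The second bound in \eqref{eq:trigamma} reads $\delta>\omega^2/(2+\omega)$. The first bound and the duplication formula $4\psi'(2\beta)=\psi'(\beta)+\psi'(\beta+\frac12)$ give $G(2\beta)>4\beta/(2+t)$. Also $1/V\le\beta/(1+\delta)$. Therefore
\[
\frac{G(2\beta)-G(\beta)-1/V}{\beta}>\frac4{2+t}-\frac1{1+t}-\frac1{1+\delta}
=\frac{(2+\omega)\delta-\omega^2+2\delta^2}{(2+t)(1+t)(1+\delta)}>0 .
\]

(ii) The Hessian is affine in $r$. At $r=0$ it is minus the nonsingular covariance matrix of $(\log Y,\log(1-Y))$ for a beta variable $Y$. So we need only treat $r=1$. By \eqref{eq:trigamma},
\[
\frac1U<\frac{\alpha^2}{\alpha+3/2}=\alpha-\frac32+\frac9{4\alpha+6}\le\alpha-\frac32+\frac9{26}.
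\]
The convex function $G$ satisfies $G(t)<t$, so its slope is at most one. Hence $1/V=G(1+\beta)\le\beta+6/\pi^2$. As $9/26+6/\pi^2<1$, we obtain $1/U+1/V<\phi-\frac12<G(\phi)$, which is \eqref{eq:pd}.
\end{proof}

The opening assertion of the theorem and part (a) are special cases of Theorem \ref{thm:logit}.

For (c), consider a solution of \eqref{eq:score}. If $B\ge A$, subtracting the equations gives $\psi(\alpha)\ge\psi(\beta)$, so $\alpha\ge\beta$. If $5A\le r$, the first equation gives $\alpha\ge r/A\ge5$. Under either hypothesis of (c), all solutions thus lie in a convex set on which $\ell$ is strictly concave by Lemma \ref{lem:concave}. There is at most one.

For (b) and (d) we record some properties of $P_r$ for $0<r\le1$. When $r=1$, the identity $\beta\Gamma(\beta)=\Gamma(1+\beta)$ extends $\ell$ smoothly to $\beta=0$, and we include that value. For fixed $\beta$ we have $\ell_{\alpha\alpha}<0$, and $\ell_\alpha$ decreases from $+\infty$ to $-A$. The maximizer $\alpha(\beta)\ge r/A$ is therefore unique. By the implicit function theorem, $P_r(\beta)$ is jointly smooth in $r$ and $\beta>0$, and $P_1$ is smooth at $0$, where $\alpha(0)=1/A$. With $\phi=\alpha(\beta)+\beta$,
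\begin{equation}\label{eq:Pprime}
P_r'(\beta)=\psi(\phi)-\psi(1+\beta)+\frac{1-r}{\beta}<\log\Bigl(1+\frac2A\Bigr)+\frac{1-r}{\beta}.
\end{equation}
The inequality is clear if $\alpha<1$. If $\alpha\ge1$, then $\psi'(\alpha)\le1/\alpha+1/\alpha^2\le2/\alpha$, so
\[
A\le\beta\psi'(\alpha)+r/\alpha\le(2\beta+1)/\alpha .
\]
This gives $\phi/(\beta+\frac12)<1+2/A$. The standard bounds $\psi(\phi)<\log\phi$ and $\psi(1+\beta)>\log(\beta+\frac12)$ now give \eqref{eq:Pprime}.

For (b), an MLE exists exactly when $P_1(\beta)-B\beta$ attains its supremum on $(0,\infty)$. This function is continuous on $[0,\infty)$. It tends to $-\infty$ as $\beta\to\infty$ by \eqref{eq:upper}, because $\Delta$ is bounded away from zero when $y_\beta$ is not constant. So an MLE exists if and only if $P_1(\beta)-B\beta\ge P_1(0)$ for some $\beta>0$, which is the stated criterion. The bounds on $B^*(A)$ follow from $P_1'(0)=\psi(1/A)-\psi(1)$ and \eqref{eq:Pprime}. If $A\le1/5$ then $\alpha(\beta)\ge5$, and $P_1$ is strictly concave by Lemma \ref{lem:concave}(ii). The criterion then reduces to $B<P_1'(0)$.

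For (d) fix $A=1/2$. At $r=1$ and $\beta=0$ we have $\alpha=2$, and
\[
\ell_{\alpha\alpha}=-\tfrac14,\qquad \ell_{\alpha\beta}=\psi'(2)=\tfrac{\pi^2}{6}-1>\tfrac12,\qquad \ell_{\beta\beta}=\psi'(2)-\psi'(1)=-1 .
\]
Thus $P_1''(0)=-1+4\psi'(2)^2>0$. Choose $\beta_0>0$ with $P_1''(\beta_0)>0$. Then choose an even $n$ so large that $r=1-1/n$ satisfies
\[
P_r''(\beta_0)>0,\qquad \log5+(1-r)/\beta_0<2 .
\]
Take $n_0=0$ and $n_1=n-1$. Let $y_\beta$ contain $n/2$ copies each of two numbers in $(0,1)$ with product $e^{-1}$, so that $A=1/2$. If the two numbers are equal, then $B=B_0=-\log(1-e^{-1/2})>1/2$. As they move apart, $B$ takes every value in $(B_0,\infty)$.

For each $B>B_0$, Theorem \ref{thm:logit}(a) shows that $P_r(\beta)-B\beta$ tends to $-\infty$ at both ends of $(0,\infty)$. It therefore has a global maximizer, and this cannot be $\beta_0$. Let $\mathcal B_-$ and $\mathcal B_+$ be the sets of $B>B_0$ for which there is a global maximizer below $\beta_0$ and above $\beta_0$, respectively. These sets cover $(B_0,\infty)$. They are relatively closed, since for $B\in[B_1,B_2]\subset(B_0,\infty)$ all maximizers lie in the compact set $\{\beta:P_r(\beta)-B_1\beta\ge P_r(1)-B_2\}$.

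By \eqref{eq:Pprime}, every $B\in\mathcal B_+$ is less than $2$, so $\mathcal B_-$ is not empty. At $B=B_0$ the likelihood is unbounded, while $P_r$ is bounded above on $(0,\beta_0]$. Hence $\mathcal B_+$ contains all $B$ slightly above $B_0$. An interval is connected, so some $B$ lies in both sets, and the corresponding data have two MLEs. These data have $n>N/2$, and they are $J$-consistent because $B>A$. Since $AB<1$, \eqref{eq:classic} gives $\hat\phi_\beta>1$. \qed

\end{document}
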